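# When Is √T Regret Achievable in Average Reward Reinforcement Learning? A Characterization via Cost-Free Policy Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning on one trajectory, with a general policy class and a possibly infinite state space. Actor-critic methods attain the rate $\tilde{\mathcal O}(T^{-1/2})$ here only up to approximation errors, under conditions that tie the policy class to the unknown environment. We determine when this rate holds with no error floor and no assumption on the environment except mixing. A finite-dimensional policy class admits regret $T^{1/2+o(1)}$ against its best member, for every finite mixing time, if and only if it is online learnable. Deterministic classes fall into exactly three regimes: $\tilde\Theta(\sqrt T)$ if the Littlestone dimension is finite, $T^{1-\Theta(1/t_{\rm mix})}$ if only the VC dimension is finite, and $\Theta(T)$ otherwise. Smooth classes with a bounded parameter set admit $\tilde{\mathcal O}(\sqrt T)$ regret, while an unconstrained two-parameter logistic class does not. None of our algorithms needs the mixing time. The main tool is a way to leave a policy and return to it at essentially zero expected cost.

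## 1 Introduction

In average-reward Reinforcement Learning (RL), an agent interacts with a Markov Decision Process (MDP) that is never reset. When the state space is large or infinite, the agent searches within a policy class $\Pi$ and seeks guarantees that do not depend on the number of states. For parameterized classes, Bai et al. (2024) and Patel et al. (2024) proved the rate $\tilde{\mathcal O}(T^{-1/4})$. Ganesh et al. (2025) reached $\tilde{\mathcal O}(T^{-1/2})$ with a natural actor-critic method that needs neither mixing nor hitting times.

These rates hold up to additive approximation errors. Naskar et al. (2026) showed that, when the underlying assumptions hold on all of $\mathbb R^d$, the initial policy is already within the resulting floor. They recovered the rate under different compatibility and conditioning assumptions, which again involve the unknown MDP. The following question therefore remains.

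> *For which policy classes can an agent that does not know the mixing time approach the best policy in the class at rate $T^{-1/2}$, in every uniformly mixing MDP, whatever the number of states?*

| Work | Policy class | Conditions on the MDP besides mixing | Error per step |
|---|---|---|---|
| Azar et al. (2013) | Finite | None | $\tilde{\mathcal O}(\sqrt{\lvert\Pi\rvert/T})$ |
| Ganesh et al. (2025) | Smooth | Fisher and critic conditioning, compatibility | $\tilde{\mathcal O}(T^{-1/2})$ + floor |
| Naskar et al. (2026) | Smooth | Exploratory conditioning, one-sided compatibility | $\tilde{\mathcal O}(T^{-1/2})$ + floor |
| **Theorems 3, 4** | Finite Littlestone dimension, or smooth and bounded | None | $\tilde{\mathcal O}(T^{-1/2})$ |
| **Theorem 2(a)** | Finite-dimensional, online learnable | None | $T^{-1/2+o(1)}$ |
| **Theorem 2(b)** | Not online learnable | None | No exponent works for all mixing times |

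*Table 1: Guarantees for average-reward RL that are independent of the number of states.*

**Our Contribution:** We answer the question for all deterministic classes and all finite-dimensional stochastic classes.

- Online learnability is necessary and sufficient for regret $T^{1/2+o(1)}$ (Theorem 2). For deterministic classes we identify all possible regimes (Theorem 3).
- A bounded score function on a bounded convex parameter set suffices for $\tilde{\mathcal O}(\sqrt T)$ regret. No critic, Fisher condition, compatibility or coverage assumption is needed. In dimension $d$ the price is a factor $t_{\rm mix}^{\Theta(d)}$, which is unavoidable (Theorem 4).
- The main obstacle is that policy switches cost reward, even between two optimal policies. We switch only after the two policies have agreed for a while. The state then has the same quasi-stationary law on departure and on return, so the two costs cancel in expectation (Lemmas 1 and 2). As with the critic in Ganesh et al. (2025), the gain comes from controlling the mean of an error whose magnitude is large.

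The results are statistical. Our algorithm enumerates a cover of $\Pi$ and is not computationally efficient in general.

**Related works:** Three further lines of work are close to ours.

**Agnostic episodic RL:** Kearns et al. (1999) evaluate a whole class by importance sampling. Jia et al. (2023) and the preprint arXiv:2612.24588 characterize episodic sample complexity for deterministic classes. Mou et al. (2020) use the Littlestone dimension in a regret lower bound. Papini et al. (2019) and Eldowa et al. (2024) bound regret by sharing samples between policies. In episodic problems each episode starts afresh, so changing the policy is free.

**Policy classes without resets:** Azar et al. (2013) treat policies as bandit arms and pay polynomially in $|\Pi|$. Abbasi-Yadkori et al. (2013) and Bhatia and Sridharan (2020) handle large classes when the dynamics and losses are revealed to the learner. Hu and Wager (2023) found exponents that depend on the mixing time in off-policy evaluation, and our intermediate regime reflects the same trade-off.

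**Techniques:** We use the contextual Shtarkov sum (Liu et al., 2024), sequential dimensions (Littlestone, 1988; Rakhlin et al., 2015), and exponential weights with implicit exploration (Auer et al., 2002; Neu, 2015). We adapt to the mixing time by a variant of regret-bound elimination (Pacchiano et al., 2020). Quasi-stationarity is classical (Darroch and Seneta, 1965; Keller and Liverani, 2009). Its use to cancel switching costs appears to be new.

## 2 Setup

An MDP has a countable state space $\mathcal S$, an action set $\mathcal A$ of finite size $A\ge2$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, a kernel $P$, and an arbitrary initial state. Each state has a feature $x(s)$ in a countable set $\mathcal X$, and $x(s)=s$ is allowed. Countability serves only to avoid measurability questions.

A policy maps features to distributions on $\mathcal A$. It induces a kernel $P_\pi$ and an expected reward $r_\pi$ on $\mathcal S$. The learner knows $\Pi$ and the horizon $T\ge2$. It observes states, features and rewards, but knows neither $P$ nor $r$.

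**Assumption 1.** Each $\pi\in\Pi$ has a stationary distribution $d^\pi$, and
$$t_{\rm mix}:=\min\big\{t\ge1:\ \|P_\pi^t(s,\cdot)-d^\pi\|_{\rm TV}\le\tfrac14\ \text{ for all } s\in\mathcal S,\ \pi\in\Pi\big\}<\infty .$$

It follows (Levin and Peres, 2017, Section 4.5) that
$$\|P_\pi^t(s,\cdot)-d^\pi\|_{\rm TV}\le2^{-\lfloor t/t_{\rm mix}\rfloor}.\tag{1}$$
Let $J(\pi)=d^\pi(r_\pi)$ and $V^\pi=\sum_{t\ge0}(P_\pi^tr_\pi-J(\pi))$. Then
$$\|V^\pi\|_\infty\le2t_{\rm mix},\qquad J(\pi)-r_\pi=P_\pi V^\pi-V^\pi.\tag{2}$$
With $J^*=\sup_{\pi\in\Pi}J(\pi)$, the regret is $\mathrm{Reg}_T=\sum_{t<T}(J^*-r_t)$. Thus $\mathrm{Reg}_T/T$ is a global convergence rate that includes the cost of exploration. We write $\mathcal R_T(\Pi,\tau)$ for the minimax expected regret over all MDPs, with their feature maps, that have $t_{\rm mix}\le\tau$. In this definition the learner may know $\tau$.

For a distribution $\mu$ on features (or states), let $\varrho_\mu(\pi,\pi')=\mathbb E_{x\sim\mu}\|\pi(\cdot|x)-\pi'(\cdot|x)\|_{\rm TV}$. A set is $\alpha$-separated if its pairwise distances exceed $\alpha$.

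**Assumption 2 (Finite dimension).** There is an integer $D\ge1$ such that, for all $\mu$ and $\alpha\in(0,1]$, every $\alpha$-separated subset of $(\Pi,\varrho_\mu)$ has at most $(2/\alpha)^D$ elements.

**Definition 1.** Take a complete binary tree whose internal nodes carry labels $(x,a,y)\in\mathcal X\times\mathcal A\times\mathbb R$. It is $\sigma$-shattered if, for each root-to-leaf path, some $\pi\in\Pi$ has $\pi(a|x)\ge y+\sigma$ at every right turn and $\pi(a|x)\le y-\sigma$ at every left turn. The supremum of the depths of such trees is $\mathrm{sfat}_\sigma(\Pi)$. We call $\Pi$ *online learnable* if $\mathrm{sfat}_\sigma(\Pi)<\infty$ for all $\sigma>0$.

For a deterministic class and $\sigma\le1/2$, this is the Littlestone dimension $L$ of the sets $\{(x,a):\pi(x)=a\}$. Their VC dimension is denoted by $d_{\rm VC}\le L$.

A *window* is a block of $n$ consecutive steps. For a window $u=(x_1,a_1,\dots,x_n,a_n)$, put $\pi(u)=\prod_t\pi(a_t|x_t)$. The contextual Shtarkov sum is
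$$N(n)=\sup_{x_1}\sum_{a_1}\cdots\sup_{x_n}\sum_{a_n}\ \sup_{\pi\in\Pi}\pi(u).$$
It is at least one and nondecreasing in $n$. There is a history-dependent strategy $q$ with
$$\pi(u)\le N(n)\,q(u)\qquad\text{for all }\pi\in\Pi\text{ and all }u.\tag{3}$$
To see this, set $G(u)=\sup_\pi\pi(u)$ on full windows and $G(h)=\sup_x\sum_aG(h,x,a)$ on prefixes. Take $q(a|h,x)\propto G(h,x,a)$. If $G(u)>0$, each factor of $q(u)$ is at least $G(h,x,a)/G(h)$, and the product telescopes.

## 3 Proposed Algorithm

We propose Hub-and-Spoke Elimination (Algorithm 1). It uses the following quantities, which depend only on $\Pi$, $n$ and $T$:
$$M(n)=\min\big\{(64nN(n))^D,\ 2N(2^{13}Dn^4)\big\},\quad B(n)=10^6Dn^3M(n)N(n),\quad\epsilon_n=\frac{B(n)}{\sqrt T}.$$
We first describe three subroutines for a fixed window length $n$.

**Round trips:** For a window $u$ generated by $\pi$, define the agreement probability
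$$c_{\pi\to\pi'}(u)=\prod_{t=1}^n\min\Big\{1,\frac{\pi'(a_t|x_t)}{\pi(a_t|x_t)}\Big\}.$$
For deterministic policies, it indicates whether $\pi'$ would have taken the same actions. A round trip from a *hub* $\pi_0$ to a *spoke* $\pi$ lasts exactly $2n+3$ windows.

1. Run $\pi_0$ for two windows, and call the second one $u$. Draw $b\sim\mathrm{Bernoulli}(c_{\pi_0\to\pi}(u))$. If $b=0$, set $y=0$ and go to step 4.
2. Run $\pi$ for one window $v$, and let $y$ be its last reward.
3. Make up to $n$ return attempts, stopping at the first success. An attempt runs $\pi$ for two windows and succeeds with probability $c_{\pi\to\pi_0}(u')$, where $u'$ is the second of them.
4. Run $\pi_0$ for the remaining windows.

The *record* $z$ of the trip consists of $u$, $b$ and, if $b=1$, the window $v$, together with their states. Define
$$p_\pi(z)=\begin{cases}c_{\pi_0\to\pi}(u)\,\pi(v),&b=1,\\ 1-c_{\pi_0\to\pi}(u),&b=0.\end{cases}$$

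**Evaluate$(\pi_0,\mathcal C,\delta)$:** Let $\gamma=\delta/(30N(n))$ and $k=\lceil900DnN(n)/\delta^2\rceil$. For $e=1,\dots,k$, draw a spoke from the distribution $\omega_e$ on $\mathcal C$ and make a round trip with record $z_e$, where
$$\omega_e(\pi)\propto\exp\Big(-\gamma\sum_{e'<e}W_{e'}(\pi)\Big),\quad \ell_e(\pi)=\frac{p_\pi(z_e)}{\sum_{\pi'}\omega_e(\pi')p_{\pi'}(z_e)},\quad W_e(\pi)=\frac{\ell_e(\pi)}{1+\gamma\ell_e(\pi)}.$$
These weights favor policies that the data cover poorly so far. For each $\pi\in\mathcal C$, return
$$\hat J(\pi)=\frac{\sum_eW_e(\pi)b_ey_e}{\sum_eW_e(\pi)b_e}\qquad(\text{with }0/0=0).$$

**Learn$(n)$:**

1. *Cover.* Fix $\pi_{\rm ref}\in\Pi$, and let $\alpha=\epsilon_n/(nN(n))$. Repeat $m=\lceil64Dn/\alpha\rceil$ times: run $\pi_{\rm ref}$ for one window, run $q$ for one window, and store the last feature. Let $\hat\mu$ be the empirical law of the stored features. Take a maximal $\alpha$-separated subset $\Pi_0$ of $(\Pi,\varrho_{\hat\mu})$.
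2. *Phases.* For $j=0,\dots,\lceil\log_2(1/\epsilon_n)\rceil$, let $\delta_j=2^{-j}$. Repeat the following until all of $\Pi_j$ is evaluated in this phase.
   - Choose an unevaluated $\pi_0\in\Pi_j$ as hub, and make $2048Dn$ round trips with spoke $\pi_0$.
   - Let $\mathcal C$ contain the unevaluated $\pi\in\Pi_j$ for which $c_{\pi_0\to\pi}(u)$ averages at least $29/32$ over these trips. Note that $\pi_0\in\mathcal C$.
   - Call Evaluate$(\pi_0,\mathcal C,\delta_j)$.

   Then set $\Pi_{j+1}=\{\pi\in\Pi_j:\hat J(\pi)\ge\max_{\Pi_j}\hat J-2\delta_j\}$.
3. Return a maximizer $\hat\pi_n$ of $\hat J$ in the last phase, and the value $\underline J_n=\hat J(\hat\pi_n)-\epsilon_n$.

**Algorithm 1 (Hub-and-Spoke Elimination).** The *levels* are the powers of two with $B(n)\le\sqrt T$. Let $\beta_n$ be the maximum of $0$ and the values $\underline J_{n'}$ returned by levels $n'>n$. Any run at level $n$ is aborted once the sum of $\beta_n-r_t$ over that run exceeds $4B(n)\sqrt T$.

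1. In decreasing order of $n$, run Learn$(n)$.
2. In increasing order of the levels that returned a policy, run $\hat\pi_n$ until it is aborted.

The algorithm stops at time $T$. It acts arbitrarily if no level remains.

## 4 Main Results

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-1/T$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le10\,B\big(96\,t_{\rm mix}\lceil\log_2T\rceil\big)\sqrt T .$$

The MDP enters this bound only through $t_{\rm mix}$. The bound yields the following characterization.

**Theorem 2.**

*(a) If $\Pi$ is online learnable and satisfies Assumption 2, then for every $\tau$, Algorithm 1 has expected regret at most $T^{1/2+o(1)}$, uniformly over MDPs with $t_{\rm mix}\le\tau$.*

*(b) If $\Pi$ is not online learnable, then for every $\beta<1$ there is a $\tau$ with $\mathcal R_T(\Pi,\tau)\ge T^\beta/32$ for all $T\ge16$.*

*(c) If $|\Pi|\ge2$, then $\mathcal R_T(\Pi,1)=\Omega(\sqrt T)$.*

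**Theorem 3.** *Let $\Pi$ be any deterministic class with $|\Pi|\ge2$.*

*(a) If $L<\infty$, Algorithm 1 has expected regret at most $(AL\,t_{\rm mix}\log T)^{\mathcal O(L)}\sqrt T$. Whenever $N(\lfloor\tau/4\rfloor)\ge8$,*
$$\mathcal R_T(\Pi,\tau)\ge\tfrac1{64}\min\big\{T,\sqrt{N(\lfloor\tau/4\rfloor)\,T}\big\}.$$

*(b) If $L=\infty$ and $d_{\rm VC}<\infty$, then for each $\tau\ge8$ and all large $T$,*
$$T^{1-8/\tau}/32\ \le\ \mathcal R_T(\Pi,\tau)\ \le\ \mathcal O\big(T^{1-1/(8\tau\log_2A)}\big).$$
*The upper bound is attained without knowledge of $\tau$.*

*(c) If $d_{\rm VC}=\infty$, then $\mathcal R_T(\Pi,1)\ge T/4$.*

For example, consider the binary policies that play action 1 on at most $L$ points of an infinite $\mathcal X$. They have $N(n)\ge\binom nL$, so the exponent of $t_{\rm mix}$ in (a) must grow linearly with $L$.

**Theorem 4.**

*(a) Let $\Theta\subset\mathbb R^d$ be convex and contained in a ball of radius $R$. If $\|\nabla_\theta\log\pi_\theta(a|x)\|\le G_1$ on $\Theta$, Algorithm 1 has expected regret at most $\big((2+G_1R)\,d\,t_{\rm mix}\log T\big)^{\mathcal O(d)}\sqrt T$.*

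*(b) For each $d$, some such class has $\mathcal R_T(\Pi,\tau)\ge c_d\min\{T,\tau^{d/4}\sqrt T\}$ for all large $\tau$, where $c_d>0$.*

*(c) The class $\pi_\theta(1|x)=1/(1+e^{-\theta_1x-\theta_2})$, with $\theta\in\mathbb R^2$ and $x\in\mathbb Q\cap[0,1]$, has a bounded Lipschitz score but falls under Theorem 2(b).*

**Comments on the assumptions:** Assumption 1 is the mixing condition of Ganesh et al. (2025). Assumption 2 concerns only the known class. It holds whenever each family $\{x\mapsto\pi(a|x)\}$ has finite pseudo-dimension (Haussler, 1992). Algorithm 1 uses only features and rewards. The lower bounds hold even though the learner sees the full state, and their MDPs may give the same feature to several states.

## 5 Proof Outline

In Sections 5.1–5.3 and their proofs, write $\tau=t_{\rm mix}$ and $\eta=T^{-4}$. Call $n$ *long* if $n\ge48\tau\lceil\log_2T\rceil$. We fix a long level $n$ and drop it from $N,M,B,\epsilon$. Since $B\le\sqrt T$,
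$$T\ge10^{12},\qquad48\tau\le n\le T^{1/6},\qquad e^{-Dn}\le T^{-48D}.$$
By (1), any $\pi\in\Pi$ brings any state within $\eta$ of $d^\pi$ in $n-1$ steps.

### 5.1 Analysis of a Round Trip

For a hub $\pi_0$ and a spoke $\pi$, define the sub-stochastic kernel and the disagreement
$$K(s,s')=\sum_a\min\{\pi_0(a|x(s)),\pi(a|x(s))\}P(s'|s,a),\qquad\Delta(\pi_0,\pi)=1-d^{\pi_0}K^n\mathbf 1 .$$
A window that passes the agreement test moves the state according to $K^n$, *whichever of the two policies generated it*. The next lemma shows that such a window forgets its initial state. Here $\mathrm{sp}(g)=\sup g-\inf g$.

**Lemma 1.** *If $\Delta(\pi_0,\pi)\le1/8$, then for every bounded $g$ there is a $\kappa\in[\inf g,\sup g]$ with $\|K^n(g-\kappa)\|_\infty\le2\eta\,\mathrm{sp}(g)$.*

**Lemma 2 (Cost-free switching).** *Let $\Delta(\pi_0,\pi)\le1/8$. Consider a round trip from any state, let $\pi_t$ be the policy in use at time $t$, and put*
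$$X=\sum_{t\in\text{trip}}\big(J(\pi_t)-r_t\big)-V^{\pi_0}(s_{\rm end})+V^{\pi_0}(s_{\rm start}).$$
*Then $|X|\le4n^2$ and $|\mathbb EX|\le1/T$.*

Without the agreement tests, $\mathbb EX$ would be close to $(d^\pi-d^{\pi_0})(V^\pi-V^{\pi_0})$. This need not vanish when $J(\pi)=J(\pi_0)$. Paying it on each of $\delta^{-2}$ trips would give only a $T^{2/3}$ bound.

### 5.2 Analysis of the Evaluation Subroutine

**Lemma 3.** *Let $|\mathcal C|\le T^D$ and $\delta\in[T^{-1/2},1]$, and suppose $\Delta(\pi_0,\pi)\le1/8$ for all $\pi\in\mathcal C$. From any state, with probability at least $1-5T^De^{-Dn}$, Evaluate returns $|\hat J(\pi)-J(\pi)|\le\delta$ for all $\pi\in\mathcal C$.*

### 5.3 Analysis of the Learning Subroutine

**Lemma 4.** *The cover step takes at most $\sqrt T$ steps, and $|\Pi_0|\le T^D$. With probability at least $1-2T^{-7/2}$, we have $\max_{\Pi_0}J\ge J^*-\epsilon$.*

**Lemma 5.** *If $\pi_1,\dots,\pi_H\in\Pi$ satisfy $H\le T^D$ and $\Delta(\pi_i,\pi_j)\ge1/16$ for all $i<j$, then $H\le M$.*

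Thus each phase needs at most $M$ hubs. Only changes of hub incur a non-negligible expected switching cost.

**Lemma 6.** *From any state, with probability at least $1-T^{-3}$, every initial segment of Learn$(n)$ has regret at most $4\sqrt T$, and $J^*-3\epsilon\le\underline J_n\le J(\hat\pi_n)$.*

The long levels run first and supply a benchmark. The abort rule then limits the loss at levels that are too short, which gives Theorem 1.

### 5.4 Growth of the Shtarkov Sum and Lower Bounds

**Lemma 7.**

*(a) If $\Pi$ is online learnable, then $\ln N(n)=o(n)$.*

*(b) If $\Pi$ is deterministic, then $N(n)\le(1+An)^L$. If also $1\le d_{\rm VC}<\infty$, Assumption 2 holds with $D=\lceil2d_{\rm VC}\log_2(6Ad_{\rm VC})\rceil$.*

*(c) In the setting of Theorem 4(a), $N(n)\le e(1+2nG_1R)^d$, and Assumption 2 holds with $D=\lceil d\log_2(2+2G_1R)\rceil$.*

An *$(n,H,p)$-test* is a rule that chooses $x_t$ from $a_1,\dots,a_{t-1}$ for $t\le n$, together with an outcome map $\mathcal A^n\to\{1,\dots,H\}$. We require that each outcome $i$ is produced with probability at least $p$ by some $\pi_i\in\Pi$.

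**Lemma 8.** *Suppose an $(n,H,p)$-test exists. Let $\tau\ge4$ be an integer and $w=p(1-2/\tau)^n$. If $Hw\ge4$, then*
$$\mathcal R_T(\Pi,\tau)\ge\frac{w^2}{16}\min\{T,\sqrt{HT}\}.$$

## 6 Conclusions

Under uniform mixing alone, online learnability decides whether a finite-dimensional policy class can be optimized at the square-root rate on one trajectory. Neither the lack of resets nor an unknown mixing time prevents this rate. Our bounds determine the exponent of $t_{\rm mix}$ only up to a constant factor. Other open problems are to find an oracle-efficient algorithm, to treat nonparametric stochastic classes, and to assume mixing only for the best policy.

## Impact Statement

This work is theoretical, and we foresee no direct societal effects.

## References

- Abbasi-Yadkori, Bartlett, Kanade, Seldin, Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS, 2013.
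- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Azar, Lazaric, Brunskill. Regret bounds for reinforcement learning with policy advice. ECML, 2013.
- Bai, Mondal, Aggarwal. Regret analysis of policy gradient algorithm for infinite horizon average reward Markov decision processes. AAAI, 2024.
- Bhatia, Sridharan. Online learning with dynamics: A minimax perspective. NeurIPS, 2020.
- Darroch, Seneta. On quasi-stationary distributions in absorbing discrete-time finite Markov chains. J. Appl. Probab., 1965.
- Eldowa, Cesa-Bianchi, Metelli, Restelli. Information capacity regret bounds for bandits with mediator feedback. JMLR, 2024.
- Ganesh, Mondal, Aggarwal. A sharper global convergence analysis for average reward reinforcement learning via an actor-critic approach. ICML, 2025.
- Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. Inform. Comput., 1992.
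- Hu, Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. Ann. Statist., 2023.
- Jia, Li, Rakhlin, Sekhari, Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.
- Kearns, Mansour, Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
- Keller, Liverani. Rare events, escape rates and quasistationarity: Some exact formulae. J. Stat. Phys., 2009.
- Levin, Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
- Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- Liu, Attias, Roy. Sequential probability assignment with contexts. NeurIPS, 2024.
- Mou, Wen, Chen. On the sample complexity of reinforcement learning with policy space generalization. arXiv:2008.07353, 2020.
- Naskar et al. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.
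- Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
- Pacchiano, Dann, Gentile, Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. Preprint, 2020.
- Papini, Metelli, Lupo, Restelli. Optimistic policy optimization via multiple importance sampling. ICML, 2019.
- Patel et al. Towards global optimality for practical average reward reinforcement learning without mixing time oracles. ICML, 2024.
- Rakhlin, Sridharan, Tewari. Online learning via sequential complexities. JMLR, 2015.
- When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $d_0=d^{\pi_0}$, $P_0=P_{\pi_0}$ and $h=6\tau$. Decompose $K^{2h}=U+E$, where $U(s,s')=K^h\mathbf 1(s)\,d_0(s')$ has rank one. For $\|f\|_\infty\le1$,
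$$Ef=K^h(K^h-P_0^h)f+K^h\big(P_0^hf-d_0(f)\big).$$
By (1), the second term is at most $2\cdot2^{-6}$ in absolute value. Since $0\le K\le P_0$ entrywise, the first is at most
$$P_0^h(\mathbf 1-K^h\mathbf 1)\le d_0(\mathbf 1-K^h\mathbf 1)+2^{-6}\le\tfrac18+2^{-6},$$
where we used $h\le n$. Hence the absolute row sums of $E$ are at most $1/4$.

Consider the antisymmetric matrices
$$\Gamma_t(s,s')=K^tg(s)\,K^t\mathbf 1(s')-K^t\mathbf 1(s)\,K^tg(s').$$
We have $\sup|\Gamma_0|=\mathrm{sp}(g)$ and $\Gamma_{t+1}=K\Gamma_tK^\top$, so $\sup|\Gamma_t|$ is nonincreasing. Antisymmetry gives $U\Gamma_tU^\top=0$, and therefore
$$\Gamma_{t+2h}=E\,\Gamma_t\,(K^{2h})^\top+U\,\Gamma_t\,E^\top .$$
Both $K^{2h}$ and $U$ are sub-stochastic, so $\sup|\Gamma_{t+2h}|\le\frac12\sup|\Gamma_t|$. As $n/(2h)\ge4\lceil\log_2T\rceil$, we get $\sup|\Gamma_n|\le\eta\,\mathrm{sp}(g)$.

Average $\Gamma_n(s,s')$ over $s'\sim d_0$ and divide by $d_0K^n\mathbf 1\ge7/8$. This proves the claim with $\kappa=d_0K^ng/d_0K^n\mathbf 1$. ∎

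**Proof of Lemma 2.** A trip has at most $3n^2$ steps, so $|X|\le3n^2+4\tau\le4n^2$.

Let $g=V^\pi-V^{\pi_0}$, which has span at most $8\tau$, and take $\kappa$ from Lemma 1. When $b=1$, let $s_{\rm in}$ and $s_{\rm out}$ be the states at which the spoke takes and gives up control. Apply (2) at each step and telescope over the three segments of the trip:
$$\mathbb EX=\mathbb E\big[b\,(g(s_{\rm out})-\kappa)\big]-\mathbb E\big[b\,(g(s_{\rm in})-\kappa)\big].$$

Condition on the state $s$ at the start of a tested window. On the event that the test succeeds, the final state has sub-probability law $K^n(s,\cdot)$, both for the departure and for each return attempt. By Lemma 1, each of these $n+1$ tests contributes at most $16\tau\eta$ to $|\mathbb EX|$.

It remains to handle the event that every return attempt fails. Both $d^{\pi_0}$ and $d^{\pi_0}P_\pi^n$ dominate $d^{\pi_0}K^n$, which has mass at least $7/8$. Hence $\|d^{\pi_0}-d^\pi\|_{\rm TV}\le1/8+\eta$. Given the past, an attempt succeeds with probability at least
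$$d^\pi K^n\mathbf 1-\eta\ge\tfrac34-2\eta\ge\tfrac12 .$$
So all attempts fail with probability at most $2^{-n}\le\eta$, which contributes at most $8\tau\eta$. Altogether, $|\mathbb EX|\le16\tau\eta(n+2)\le1/T$. ∎

## B Proof of Lemma 3

Let $\mathbb E_e$ denote expectation given the history before trip $e$, and let $\mathbb E_e^\pi$ also fix the spoke to be $\pi$. Under $\mathbb E_e^\pi$, the record has law $p_\pi(z)Q_e(z)$. Here $Q_e$ collects the transition probabilities and the hub's action probabilities, and does not depend on $\pi$. For $f(z)\in[0,1]$, it follows that
$$\mathbb E_e[\ell_e(\pi)f]=\mathbb E_e^\pi f,\qquad\mathbb E_e\max_\pi\ell_e(\pi)=\sum_zQ_e(z)\max_\pi p_\pi(z)\le1+N\le2N.\tag{4}$$
In the last sum, records with $b=0$ contribute at most $1$, and records with $b=1$ contribute at most $N$ by (3).

*Upper deviations.* We have
$$\gamma W_ef\le\frac{\gamma\ell_ef}{1+\gamma\ell_ef}\le\ln(1+\gamma\ell_ef).$$
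By (4), $\mathbb E_e\exp(\gamma W_e(\pi)f)\le\exp(\gamma\mathbb E^\pi_ef)$. Apply Markov's inequality to the resulting supermartingale. Except with probability $e^{-Dn}$,
$$\sum_eW_e(\pi)f(z_e)\le\sum_e\mathbb E_e^\pi f+Dn/\gamma.\tag{5}$$
We use this for every $\pi\in\mathcal C$ and $f\in\{b,\,1-b,\,by,\,1-by\}$.

*Total weights.* Let $\Phi_e=\sum_{\pi\in\mathcal C}\exp(-\gamma\sum_{e'<e}W_{e'}(\pi))$. Note that $\ell_e-\gamma\ell_e^2\le W_e\le\ell_e$ and $\sum_\pi\omega_e(\pi)\ell_e(\pi)=1$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$,
$$\frac{\Phi_{e+1}}{\Phi_e}\le1-\gamma+\tfrac32\gamma^2\sum_\pi\omega_e(\pi)\ell_e(\pi)^2\le1-\gamma+\tfrac32\gamma^2\max_\pi\ell_e(\pi).$$
By (4), $\mathbb E\Phi_{k+1}\le|\mathcal C|\exp(-\gamma k+3\gamma^2Nk)$. Also $\ln|\mathcal C|\le Dn$. Markov's inequality shows that, except with probability $e^{-Dn}$,
$$\sum_eW_e(\pi)\ge k-3\gamma Nk-2Dn/\gamma\qquad\text{for all }\pi\in\mathcal C.\tag{6}$$

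*Conclusion.* Subtracting (5) for $1-f$ from (6) gives a lower deviation bound. Hence, for $f\in\{b,by\}$,
$$\Big|\frac1k\sum_e\big(W_e(\pi)f(z_e)-\mathbb E_e^\pi f\big)\Big|\le3\gamma N+\frac{3Dn}{\gamma k}\le\frac\delta5 .$$
The first window of a trip mixes the hub, so $\mathbb E^\pi_eb\ge7/8-\eta\ge3/4$. The window $v$ mixes the spoke, so $|\mathbb E_e^\pi[b(y-J(\pi))]|\le\eta$. Therefore
$$|\hat J(\pi)-J(\pi)|\le\frac{2\delta/5+\eta}{3/4-1/5}\le\delta.\qquad∎$$

## C Proofs of Lemmas 4 and 5

We use the following uniform deviation bound.

**Lemma 9** (Haussler, 1992). *Let $\mathcal F$ be a class of $[0,1]$-valued functions on a countable set. Suppose its $L^1$ covering number at each scale $\alpha$ is at most $\mathcal N(\alpha)$ under every distribution. Let $\hat{\mathbb E}$ be the mean over $m$ i.i.d. samples, $\nu>0$ and $\lambda\in(0,1)$. Except with probability $4\mathcal N(\lambda\nu/8)e^{-\lambda^2\nu m/16}$,*
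$$|\hat{\mathbb E}f-\mathbb Ef|\le\lambda(\nu+\hat{\mathbb E}f+\mathbb Ef)\qquad\text{for all }f\in\mathcal F.$$

Let $\mu$ be the law of the last feature of a window generated by $q$ from $d^{\pi_{\rm ref}}$. By (3), the corresponding law under any $\pi\in\Pi$ is at most $N\mu$. By (1), that law is within $\eta$ of the feature law under $d^\pi$. Thus
$$\varrho_{d^\pi}(\pi,\pi')\le N\varrho_\mu(\pi,\pi')+\eta\qquad\text{for all }\pi,\pi'\in\Pi.\tag{7}$$

**Proof of Lemma 4.** The step lasts $2nm\le130Dn^3N/\epsilon\le\sqrt T$. Since $\alpha\ge T^{-1/2}$, Assumption 2 gives $|\Pi_0|\le T^D$.

Given the past, each stored feature has a law within $\eta$ of $\mu$. The whole sample is therefore within $m\eta\le T^{-7/2}$ of an i.i.d. sample in total variation.

Fix $\pi^\star\in\Pi$ with $J(\pi^\star)\ge J^*-\eta$. Apply Lemma 9 to the functions $x\mapsto\|\pi^\star(\cdot|x)-\pi(\cdot|x)\|_{\rm TV}$ with $\lambda=1/2$ and $\nu=\alpha$. Except with probability $4T^De^{-Dn}$, every $\pi$ satisfies $\varrho_\mu(\pi^\star,\pi)\le3\varrho_{\hat\mu}(\pi^\star,\pi)+\alpha$. By maximality of $\Pi_0$, some $\pi\in\Pi_0$ then has $\varrho_\mu(\pi^\star,\pi)\le4\alpha$.

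Equation (2) gives the performance difference identity
$$J(\pi^\star)-J(\pi)=\sum_sd^{\pi^\star}(s)\sum_a(\pi^\star-\pi)(a|x(s))\big[r(s,a)+PV^\pi(s,a)\big].$$
The bracket has span at most $5\tau$. By (7), $J^*-J(\pi)\le\eta+5\tau(4N\alpha+\eta)\le\epsilon$. ∎

**Proof of Lemma 5.** Let $i<j$, and let $K$ be the kernel of this pair. Since $d^{\pi_i}K^t\le d^{\pi_i}$,
$$\tfrac1{16}\le\Delta(\pi_i,\pi_j)=\sum_{t<n}d^{\pi_i}K^t(\mathbf 1-K\mathbf 1)\le n\,\varrho_{d^{\pi_i}}(\pi_i,\pi_j).$$
By (7), $\varrho_\mu(\pi_i,\pi_j)>1/(32nN)$. Assumption 2 gives $H\le(64nN)^D$.

For the other bound, let $\nu_i$ be the stationary state-action law of $\pi_i$. The triangle inequality gives
$$\varrho_{d^{\pi_i}}(\pi_i,\pi_j)\le\|\nu_i-\nu_j\|_{\rm TV}+\|d^{\pi_i}-d^{\pi_j}\|_{\rm TV}\le2\|\nu_i-\nu_j\|_{\rm TV}.$$
From any common initial state, the window laws of the two policies, states included, are therefore at distance at least $1/(32n)-2\eta\ge1/(64n)$. Their Hellinger affinity is at most
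$$\sqrt{1-(64n)^{-2}}\le\exp(-2^{-13}n^{-2}).$$

Let $\mathbb P_i$ be the law of $2^{13}Dn^3$ consecutive windows under $\pi_i$ from a fixed state. By the Markov property, the affinity bounds multiply. Summing over trajectories,
$$\sum\min(\mathbb P_i,\mathbb P_j)\le\sum\sqrt{\mathbb P_i\mathbb P_j}\le e^{-Dn}\le1/H.$$
Use $\max_i\mathbb P_i\ge\sum_i\mathbb P_i-\sum_{i<j}\min(\mathbb P_i,\mathbb P_j)$, and then (3) at length $2^{13}Dn^4$:
$$H/2\le\sum\max_i\mathbb P_i\le N(2^{13}Dn^4).\qquad∎$$

## D Proof of Lemma 6

*Hubs and estimates.* In the trips that select $\mathcal C$, the conditional mean of $c_{\pi_0\to\pi}(u)$ is within $\eta$ of $1-\Delta(\pi_0,\pi)$. By Azuma–Hoeffding with deviation $1/64$, all the averages are within $1/32$ of these values, except with probability $2T^De^{-Dn}$.

On this event, members of $\mathcal C$ have $\Delta\le1/8$, and the policies left unevaluated have $\Delta\ge1/16$. So Lemmas 2 and 3 apply to $\mathcal C$. By Lemma 5, each phase has at most $M$ hubs, and there are at most $Mn\le\sqrt T$ hubs in all. We take a union bound over these calls, up to the first failure, and over the event of Lemma 4.

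If there is no failure, a best policy of $\Pi_0$ is never eliminated. Every $\pi\in\Pi_j$ then satisfies
$$J^*-J(\pi)\le8\delta_j+\epsilon\le10\delta_j .$$
The last phase has $\delta_j\le\epsilon$, which gives $J^*-3\epsilon\le\underline J_n\le J(\hat\pi_n)$.

*Duration.* In phase $j$, a hub makes at most $3000DnN4^j$ trips, each of between $2n^2$ and $3n^2$ steps. So the phase lasts at most $0.009B4^j$ steps. Since $2^j<2/\epsilon$, all phases together last at most $T/(20B)$ steps and contain at most $T/(40Bn^2)$ trips.

*Regret.* The regret of a complete trip is
$$\sum_t\big(J^*-J(\pi_t)\big)+\big(V^{\pi_0}(s_{\rm end})-V^{\pi_0}(s_{\rm start})\big)+X.$$
We sum each term over any initial sequence of trips.

- The first terms total at most $\sum_j10\delta_j\cdot0.009B4^j\le0.36B/\epsilon=0.36\sqrt T$.
- The second terms telescope for each hub and total at most $4\tau Mn\le\sqrt T$.
- For the third, stop the sum at the first set $\mathcal C$ that violates $\Delta\le1/8$, or after $T/(40Bn^2)$ trips. By Lemma 2 and the maximal Azuma–Hoeffding inequality, all partial sums are at most $\sqrt T+1$, except with probability $\exp(-B/n^2)\le e^{-n}$.

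The cover step costs at most $\sqrt T$, and an unfinished trip costs at most $3n^2$. The total is at most $4\sqrt T$. The failure probability is at most $2T^{-7/2}+7T^{D+1/2}e^{-Dn}+e^{-n}\le T^{-3}$. ∎

## E Proof of Theorem 1

Let $n_*\le96t_{\rm mix}\lceil\log_2T\rceil$ be the smallest long power of two, and let $B_*=B(n_*)$. Since $B$ is increasing, it suffices to prove $\mathrm{Reg}_T\le10B_*\sqrt T$. This is trivial if $B_*>\sqrt T$. Otherwise, work on the event that Lemma 6 holds at all long levels, of which there are at most $\log_2T$.

*Learning at long levels.* For $n\ge n_*$, the benchmark $\beta_n$ comes only from long levels, so $\beta_n\le J^*$. None of these runs is aborted. Together they cost at most $4\sqrt T\log_2T\le B_*\sqrt T$.

*Short levels.* For $n<n_*$, we have $\beta_n\ge\underline J_{n_*}\ge J^*-3\epsilon_{n_*}$. By the abort rule, a run of length $t$ at such a level costs at most $3\epsilon_{n_*}t+4B(n)\sqrt T+1$. Each level has at most two runs, and $B(n)\le B(2n)/8$. The total cost is at most $(3+10/7)B_*\sqrt T$.

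*The run of $\hat\pi_{n_*}$.* By (2), the regret of any initial segment of this run is at most $3\epsilon_{n_*}T+4t_{\rm mix}$ plus a martingale whose increments have range at most $5t_{\rm mix}\le n_*$. Except with probability $e^{-n_*}$, this martingale stays below $B_*\sqrt T/2$ for $T$ steps. The regret then stays below $4B_*\sqrt T$. Since $\beta_{n_*}\le J^*$, the run is never aborted, and no later level is reached.

The three costs sum to less than $10B_*\sqrt T$. The failure probability is at most $T^{-3}\log_2T+e^{-n_*}\le1/T$. ∎

## F Proof of Lemma 7

(a) We adapt the usual induction for sequential covering numbers. Fix $\sigma>0$ and let $C=A(1+1/\sigma)^A$. We show by induction on $n$ that every nonempty subclass with $\mathrm{sfat}_\sigma\le l$ has Shtarkov sum at most
$$F(l,n)=(1+3A\sigma)^n(1+Cn)^l .$$
The case $n=0$ is immediate.

Fix the first feature $x$. Partition the subclass into at most $(1+1/\sigma)^A$ nonempty cells according to the vector $(\lfloor\pi(a|x)/\sigma\rfloor)_a$. Call a cell *full* if its dimension is $l$. The indices of two full cells differ by at most two in each coordinate, since otherwise their trees could be joined into a shattered tree of depth $l+1$. Hence $\sum_a\sup_\pi\pi(a|x)\le1+3A\sigma$ on the union of the full cells.

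Every other cell has dimension at most $l-1$, and there are none if $l=0$. The Shtarkov sum is therefore at most
$$(1+3A\sigma)F(l,n-1)+C\,F(l-1,n-1)\,\mathbf 1\{l\ge1\}\le F(l,n).$$
Thus $\limsup_n n^{-1}\ln N(n)\le3A\sigma$ for every $\sigma>0$.

(b) Partition by the action $\pi(x)$ instead. There are at most $A$ cells, each contributes to one action, and at most one is full. The same induction gives $N(n)\le(1+An)^L$.

Now suppose $H\ge2$ policies are $\alpha$-separated under $\mu$, and write $l=d_{\rm VC}$. With positive probability, $k=\lceil2\ln H/\alpha\rceil$ samples from $\mu$ distinguish all pairs. Sauer's lemma gives $H\le(1+Ak)^l$. Since $\ln H\le2lH^{1/(2l)}$, we obtain $H^{1/l}\le6AlH^{1/(2l)}/\alpha$. Hence $H\le(6Al/\alpha)^{2l}\le(2/\alpha)^D$.

(c) The map $\theta\mapsto\log\pi_\theta(a|x)$ is $G_1$-Lipschitz. Take a $1/(nG_1)$-net of $\Theta$ with at most $(1+2nG_1R)^d$ points. Then $\sup_\theta\pi_\theta(u)\le e\sum_{\theta'\in\text{net}}\pi_{\theta'}(u)$, which bounds $N(n)$. Also $\varrho_\mu(\pi_\theta,\pi_{\theta'})\le G_1\|\theta-\theta'\|$, so an $\alpha$-separated set has at most $(1+2G_1R/\alpha)^d\le(2/\alpha)^D$ elements. ∎

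## G Proof of Lemma 8

Let $\rho=1-2/\tau$ and $\xi=\frac14\min\{1,w\sqrt{H/T}\}$. We define MDPs $\mathcal M_0,\dots,\mathcal M_H$ with two kinds of states:

- action strings of length less than $n$, with reward $0$ and the feature prescribed by the test;
- terminal pairs $(j,z)\in\{1,\dots,H\}\times\{0,1\}$, with reward $z$ and an arbitrary feature.

The initial state is the empty string, and each transition returns to it with probability $1-\rho$. Otherwise a string is extended by the chosen action, and a completed string with outcome $j$ becomes a terminal pair with label $j$. A terminal pair keeps its label. On every transition to a terminal pair, $\mathcal M_i$ draws a fresh $z\sim\mathrm{Bernoulli}(\frac12+\xi\mathbf 1\{j=i\})$. Since $\rho^\tau\le1/4$, every policy mixes within $\tau$ steps.

Whatever the actions, the state at time $t$ is terminal with probability $\rho^n\mathbf 1\{t\ge n\}$. In $\mathcal M_i$ with $i\ge1$, we thus have $J(\pi_i)\ge\rho^n/2+\xi w$. Let $T_i$ count the visits to label $i$. The learner's expected total reward is at most $\rho^nT/2+\xi\,\mathbb E_iT_i$.

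Choose $i\ge1$ with $\mathbb E_0T_i\le T/H$. The KL divergence from the law of the history under $\mathcal M_0$ to that under $\mathcal M_i$ is at most $4\xi^2T/H$. By Pinsker's inequality,
$$\mathbb E_iT_i\le T/H+T\sqrt{2\xi^2T/H}\le wT/4+wT/2 .$$
The expected regret in $\mathcal M_i$ is at least $\xi wT/4\ge\frac{w^2}{16}\min\{T,\sqrt{HT}\}$. ∎

## H Proofs of Theorems 2–4

The failure event in Theorem 1 adds at most one to the expected regret.

**Proof of Theorem 2.** (a) By Lemma 7(a) and $M(n)\le(64nN(n))^D$, we have $\ln B(n)=o(n)$. For fixed $\tau$, the factor in Theorem 1 is therefore $T^{o(1)}$.

(b) Suppose $\mathrm{sfat}_\sigma(\Pi)=\infty$, and take a shattered tree of depth $k=\lceil\log_2T\rceil\ge4$. At a node $(x,a,y)$, present $x$ for $l$ steps and turn right if the frequency of $a$ is at least $y$. By Hoeffding's inequality, this is a $(kl,\,2^k,\,(1-e^{-2\sigma^2l})^k)$-test.

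Given $\zeta\in(0,1/2]$, choose $l$ and then $\tau$, independently of $T$, such that
$$(1-e^{-2\sigma^2l})(1-2/\tau)^l\ge2^{-\zeta}.$$
Then $w\ge2^{-\zeta k}$ and $2^kw\ge4$. Lemma 8 gives $\mathcal R_T(\Pi,\tau)\ge T^{1-2\zeta}/32$.

(c) Choose $\pi,\pi',x,a$ with $c=\pi(a|x)-\pi'(a|x)>0$, and let $\xi=c/(8\sqrt T)$. Use two states $z\in\{0,1\}$, each with feature $x$ and reward $z$, and start at $0$. The next state is Bernoulli with mean $\frac12\pm\xi\mathbf 1\{a_t=a\}$, so $t_{\rm mix}=1$. By Pinsker's inequality, the laws of the history under the two signs are within $3c/8$ in total variation. Comparing with $\pi$ for the plus sign and $\pi'$ for the minus sign, the two expected regrets sum to at least $\xi T(c-3c/8)$. ∎

**Proof of Theorem 3.** (a) For the upper bound, combine Theorem 1 with Lemma 7(b) and $M(n)\le2N(2^{13}Dn^4)$.

For a deterministic class, the suprema defining $N(n)$ are over bounded sets of integers, so they are attained. The maximizing features define an $(n,N(n),1)$-test. Apply Lemma 8 with $n=\lfloor\tau/4\rfloor$, for which $w\ge1/2$.

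(b) A shattered tree of depth $k$ is a $(k,2^k,1)$-test, and $1-2/\tau\ge2^{-4/\tau}$. The argument for Theorem 2(b), with $\zeta=4/\tau$, gives the lower bound.

For the upper bound, let $n=\lfloor\frac18\log_AT\rfloor$. Repeat $\lceil T^{3/4}\rceil$ times: run $\pi_{\rm ref}$ for $\lceil T^{1/8}\rceil$ steps, then play a window $u$ of uniform actions and note its last reward $y$. Estimate $J(\pi)$ by the average of $A^n\pi(u)y$, and commit to a maximizer.

By (1), the samples are within $o(1/T)$ of i.i.d. in total variation. For i.i.d. samples the bias is at most
$$2^{-\lfloor(n-1)/\tau\rfloor}\le8T^{-1/(8\tau\log_2A)}.$$
Since $|\pi(u)-\pi'(u)|\le\sum_t\|\pi(\cdot|x_t)-\pi'(\cdot|x_t)\|_{\rm TV}$, Lemma 7(b) bounds the covering numbers of the functions $\pi(u)y$ by $(2n/\alpha)^D$. Apply Lemma 9 with $\nu=1$ and $\lambda=T^{-1/4}$. With probability $1-o(1/T)$, all sampling errors are at most $3A^nT^{-1/4}\le3T^{-1/8}$. Exploration takes $\mathcal O(T^{7/8})$ steps, and by (2) the final switch costs at most $4\tau$. The bound follows.

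(c) Take $2T$ shattered pairs $(x_i,a_i)$ and independent uniform bits $z_i$. Let the states be i.i.d. uniform on $\{1,\dots,2T\}$, with features $x_i$. Set $r(i,a)=1$ if $\mathbf 1\{a=a_i\}=z_i$, and $r(i,a)=0$ otherwise. Then $J^*=1$. At each step the state is new with probability at least $1/2$, and in that case the expected reward is $1/2$. The regret averaged over the bits is at least $T/4$. ∎

**Proof of Theorem 4.** (a) Combine Theorem 1 with Lemma 7(c) and $M(n)\le2N(2^{13}Dn^4)$.

(b) Take two actions, $\mathcal X=\{1,\dots,d\}$, and $\pi_\theta(1|x)=\theta_x$ with $\theta\in[\frac14,\frac34]^d$. Present each feature $l=\lfloor\tau/(4d)\rfloor$ times. Round each empirical frequency to a grid in $[\frac14,\frac34]$ of spacing $2\sqrt{\ln(4d)/(2l)}$. By Hoeffding's inequality, every grid parameter is recovered with probability at least $1/2$. This is a $(dl,H,1/2)$-test with $H\ge(l/(8\ln(4d)))^{d/2}$ and $w\ge1/4$. Lemma 8 applies for all large $\tau$.

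(c) The score is $(a-\pi_\theta(1|x))\,(x,1)$, which is bounded and Lipschitz in $\theta$. Each path in a finite bisection tree of $[0,1]$ is realized by a threshold that avoids all nodes. A sufficiently steep logistic function at that threshold realizes the path with $y=1/2$ and margin $1/4$. Hence $\mathrm{sfat}_{1/4}(\Pi)=\infty$. ∎
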